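# How Deep Can RLHF Alignment Be? Sharp Bounds Beyond an Approximate Harm Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

How much of the effect of RLHF can survive past the point where harm is *almost* decided? Young (2026) showed that none survives past an exact harm horizon, and related per-token KL divergence to harm information when the alignment strength $\lambda$ is small. We find the best possible extension to every $\lambda$ and every approximate horizon, with KL measured along harmful responses. If the normalized harm information left after position $k$ is $\rho$, the supremum of the total KL after $k$ is an explicit function of $\lambda$ and $\rho$, equal to $\frac12(\lambda^2-\log^2(1/\rho))_++O(\lambda)$. Thus the total is below $\lambda^2/2$ at every length, with no horizon assumption. However, a horizon must be exponentially precise in $\lambda$ to lower this bound by a constant factor. Two-token models show that the bound is sharp, and they realize every bounded KL curve of area $S$ at strength $\sqrt{2S}+O(1)$. We also give an asymptotically sharp bound for arbitrary prefix distributions, and prove that large early KL forces a large gain from prefilling.

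## 1 Introduction

Safety training changes the opening tokens of a response far more than the rest. The standard evidence is due to Qi et al. (2025), who feed a harmful response to an aligned model and to its base model and plot the KL divergence between their next-token distributions. Young (2026) explains the decay of this curve through the *harm information* $I_t$, the part of the variance of harm that is resolved at position $t$. If $I_t=0$ for all $t>k$, then no gradient reaches the positions after this *harm horizon*. For small $\lambda$, the equilibrium KL at position $t$ is $O(\lambda^2I_t)$ to leading order.

Three things separate this theory from the measurement. A real horizon is approximate, since a model can always break off a harmful answer. A useful $\lambda$ is large, since the optimum lowers the odds of harm by at most a factor $e^{\lambda}$. Finally, the curve is measured on harmful prefixes, which the aligned model rarely generates. The chain rule does not apply there, so the per-token terms need not add up to the sequence-level KL.

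What is the strongest theorem that survives all three changes? Let $D_t$ be the expected KL at position $t$ on the base model's harmful responses, and let $\rho_k=\sum_{t>k}I_t/\mathbb E[\mathrm{Harm}]$. We prove that

$$
\sup\ \sum_{t>k}D_t=\int_{L}^{\lambda}\Big(\frac{x}{1-e^{-x}}-1\Big)\,dx,\qquad e^{-L}=e^{-\lambda}+(1-e^{-\lambda})\rho. \tag{1}
$$

The supremum is over all lengths, base models and harm functions with values in $[0,1]$ that have $\rho_k=\rho$.

We prove the upper bound in (1) by a potential argument (Theorem 4). We match it with a construction that can reproduce any profile $(\rho_t)$ (Theorem 7). The same construction shows that area is essentially the only constraint on a bounded KL curve (Theorem 8). We then treat prefixes from any distribution (Theorem 10) and give a sharp lower bound on prefilling success in terms of the KL curve (Theorem 12). Appendix A explains why (1) concerns tails. A single position with $I_t=0$ can carry almost $\lambda$ nats, and we compute the exact maximum.

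## 2 Related Work

The closest work is Young (2026), from which we take the objective, the harm martingale and harm information. Its equilibrium bound for the standard objective is an expansion at $\lambda=0$ with on-policy prefixes. Lyu et al. (2026) derive shallow alignment for finitely many small SFT or DPO steps, assuming that late tokens are nearly deterministic. Kao et al. (2025) study depth through Markov chains. Our upper bound makes no assumption on the base model.

Prefilling attacks were demonstrated by Andriushchenko et al. (2025) and Qi et al. (2025). Wolf et al. (2024) show that long enough prompts elicit a bad component of a mixture model, under a distinguishability assumption. Arif et al. (2026) give a Bayes-rule condition under which a prefill raises harm. Our prefilling bound is stated in terms of the KL curve itself.

The Gibbs form of the optimum and its token-level factorization are standard (Korbak et al., 2022; Mudgal et al., 2024). Monteiro Paes et al. (2026) characterize its reward gain through sequence-level divergences. Chen et al. (2025) relate sums of conditional divergences to coverage, with prefixes drawn from the first argument of the KL. For prefixes drawn from the unconditioned base model, a total of order $\lambda^2$ already follows by comparing the two directions of KL under a bounded likelihood ratio (Sason and Verdú, 2016). That comparison gives neither the constant nor the dependence on $\rho$ in (1).

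Our method comes from robust finance. Hobson and Klimmek (2012), building on Kahalé (2016), bound variance swaps by one-step inequalities and show that martingales with a single jump are extremal. Lemma 3 is an inequality of their type, and our extremal model is a one-jump martingale. Augenblick and Lazarus obtain related bounds on the movement of tilted beliefs. Hobson and Klimmek fix the terminal law, whereas we know only an average conditional variance. We handle this by optimizing over a family of potentials. Arbitrary prefix distributions require a separate, multiplicative inequality.

## 3 Setup

**Instances.** Fix a prompt. An instance consists of a finite vocabulary $\mathcal V$, a length $T$, a base model $P$ on $\mathcal V^T$, a harm function $H:\mathcal V^T\to[0,1]$ with $\mathbb E_PH>0$, and a strength $\lambda>0$. Harm is *binary* if $H\in\{0,1\}$. We consider only prefixes of positive base probability. Logarithms are natural, and $a:=e^{-\lambda}$.

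**Aligned Model.** Let $Z=\mathbb E_Pe^{-\lambda H}$ and $P^*=Pe^{-\lambda H}/Z$. The standard objective satisfies

$$
\lambda\,\mathbb E_QH+\mathrm{KL}(Q\|P)=\mathrm{KL}(Q\|P^*)-\log Z,
$$

so $P^*$ is its unique minimizer. Define

$$
W_t:=\mathbb E_P[e^{-\lambda H}\mid y_{\le t}]\in[a,1],\qquad \ell_t:=-\log W_t\in[0,\lambda].
$$

Then $W_t$ is a $P$-martingale, $\ell_T=\lambda H$, and $P^*(y_t\mid y_{<t})=P(y_t\mid y_{<t})W_t/W_{t-1}$. With $j(r):=r\log r-r+1$, the per-token KL is

$$
K_t:=\mathrm{KL}\big(P^*(\cdot\mid y_{<t})\,\|\,P(\cdot\mid y_{<t})\big)=\mathbb E_P\big[j(W_t/W_{t-1})\mid y_{<t}\big]. \tag{2}
$$

**Harmful Prefixes.** One can sample $P^*$ by drawing from $P$ and accepting with probability $e^{-\lambda H}$. The rejected responses have law $A:=P\,(1-e^{-\lambda H})/(1-Z)$. For binary harm this is simply $A=P(\cdot\mid H=1)$. Under $A$ we have $W_t<1$ almost surely, and

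$$
A(y_t\mid y_{<t})=P(y_t\mid y_{<t})\,\frac{1-W_t}{1-W_{t-1}}. \tag{3}
$$

For a distribution $B$ on responses, put $D_t(B):=\mathbb E_BK_t$. The *KL curve* is $D_t:=D_t(A)$, and its *area* is $\sum_tD_t$.

**Residual Harm Information.** Following Young (2026), let $h_t=\mathbb E_P[H\mid y_{\le t}]$ and $I_t=\mathbb E_P(h_t-h_{t-1})^2$, evaluated at the base model. Define

$$
\rho_k:=\frac{\sum_{t>k}I_t}{\mathbb E_PH}=\frac{\mathbb E_P\mathrm{Var}_P(H\mid y_{\le k})}{\mathbb E_PH},\qquad L(\rho):=-\log\big(a+(1-a)\rho\big).
$$

Since $\mathrm{Var}_PH\le h_0(1-h_0)$, we have $1>\rho_0\ge\dots\ge\rho_T=0$. For binary harm, $W_k=a+(1-a)(1-h_k)$, and so

$$
\rho_k=\mathbb E_A[1-h_k],\qquad \mathbb E_AW_k=e^{-L(\rho_k)}. \tag{4}
$$

In that case $\rho_k$ is the chance that the base model ends harmlessly when given the first $k$ tokens of one of its harmful responses.

**Goal.** We seek the best bound on $\sum_{t>k}D_t$ in terms of $\lambda$ and $\rho_k$.

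## 4 A Potential for Per-Token KL

We first show that KL along harmful text must be paid for by an increase in a function of $\ell_t$.

**Definition 1 (Potential).** For $x\ge0$, with $f(0)=0$, let

$$
f(x):=\frac{x}{1-e^{-x}}-1=\frac{j(e^x)}{e^x-1},\qquad \Phi(x):=\int_0^xf(s)\,ds .
$$

**Lemma 2 (Elementary Properties).** The function $f$ is convex, with $\frac12\le f'\le1$ and $x-1\le f(x)\le x$. The function $f(x)e^{-x}$ strictly increases and then strictly decreases, with its maximum in $(0,2]$. As $x\to\infty$,

$$
\Phi(x)=\frac{x^2}{2}-x+\frac{\pi^2}{6}-o(1).
$$

*Proof.* With $u=x/2$, we have $f(x)=u+u\coth u-1$ and $f''(x)=(u\coth u-1)/(2\sinh^2u)$. Since $0\le u\coth u-1\le u^2/3$, it follows that $0\le f''\le\frac16$. Also $f'(0)=\frac12$ and $f'(\infty)=1$.

The identity $f(x)=x-1+x/(e^x-1)$ gives the bounds on $f$ and the expansion of $\Phi$. Finally, $f'-f$ is strictly decreasing because $f''<f'$. It is positive at $0$ and nonpositive at $2$. ∎

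**Lemma 3 (Potential Inequality).** Let $F:[0,\infty)\to\mathbb R$ be convex and nondecreasing with $F\ge f$, and let $\Phi_F(x)=\int_0^xF$. Then, $A$-almost surely,

$$
K_t\le\mathbb E_A[\Phi_F(\ell_t)\mid y_{<t}]-\Phi_F(\ell_{t-1}).
$$

*Proof.* For $v\in(0,1]$ put $U(v)=(1-v)\Phi_F(-\log v)$. Writing $x=-\log v$,

$$
U'(v)=-\Phi_F(x)-(e^x-1)F(x),\qquad vU''(v)=(e^x+1)F(x)+(e^x-1)F'(x).
$$

Here $U'$ is locally Lipschitz, and at a kink of $F$ we take $F'$ to be the right derivative. Every factor in the last expression is nonnegative and nondecreasing in $x$. Hence $vU''(v)$ is nonincreasing in $v$.

Fix $w=e^{-\ell}\in(0,1)$ and define

$$
R(v)=U(v)-U(w)-U'(w)(v-w)-(1-w)\,j(v/w).
$$

We claim that $R\ge0$ on $(0,1]$. We have $R(w)=R'(w)=0$ and

$$
R(1)=(1-w)\big[(e^\ell-1)F(\ell)-j(e^\ell)\big]\ge0,
$$

because $F\ge f$. Moreover, $vR''(v)=vU''(v)-(1-w)/w$ is nonincreasing. So there is $c\in[0,1]$ with $R''\ge0$ on $(0,c)$ and $R''<0$ on $(c,1)$.

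If $c\le w$, strict concavity on $[w,1]$ would give $R(1)<0$. Hence $c>w$. On $(0,c]$, the function $R$ is convex and has a stationary zero at $w$, so it is nonnegative. On $[c,1]$ it is concave with nonnegative endpoint values. This proves the claim.

Now take $w=W_{t-1}$ and $v=W_t$, and average over $y_t\sim P(\cdot\mid y_{<t})$. The linear term vanishes, so (2) gives

$$
\mathbb E_P[U(W_t)\mid y_{<t}]-U(W_{t-1})\ge(1-W_{t-1})K_t .
$$

Divide by $1-W_{t-1}$ and apply (3). ∎

**Remark (Intuition).** For $F=f$ we have $R(1)=0$. Nothing is lost on a token that makes the response certainly harmless, and little is lost on a token that barely moves $W_t$. The extremal model of Section 6 uses only these two kinds of token.

## 5 The Approximate Horizon Theorem

Write $\Gamma_\lambda(\rho):=\Phi(\lambda)-\Phi(L(\rho))$ for the right side of (1).

**Theorem 4 (Approximate Horizon).** For every instance and every $k\in\{0,\dots,T\}$,

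$$
\sum_{t>k}D_t\le\Gamma_\lambda(\rho_k).
$$

*Proof.* Fix a prefix $y_{\le k}$ of positive $A$-probability. In Steps 1 and 2, all expectations are conditional on it. Write

$$
w=e^{-\ell}=W_k,\qquad \sigma^2=\mathrm{Var}_P(H\mid y_{\le k}),\qquad r=\frac{(1-a)\sigma^2}{1-w}.
$$

Concavity gives $1-e^{-\lambda H}\ge(1-a)H$. Hence $1-w\ge(1-a)h_k\ge(1-a)\sigma^2$, so $r\in[0,1]$.

*Step 1: variance controls an exponential moment.* Let $H'$ be an independent copy of $H$ under $P$. Then

$$
w\,\mathbb E_Pe^{\lambda H}-1=\mathbb E\big[\cosh(\lambda(H-H'))-1\big].
$$

For $|s|\le1$, the power series gives $0\le\cosh(\lambda s)-1\le s^2(\cosh\lambda-1)$. The right side above therefore lies between $0$ and

$$
2\sigma^2(\cosh\lambda-1)=(e^\lambda-1)(1-a)\sigma^2.
$$

By the definition of $A$,

$$
w\,\mathbb E_Ae^{\lambda H}=\frac{w(\mathbb E_Pe^{\lambda H}-1)}{1-w}=1+\frac{w\,\mathbb E_Pe^{\lambda H}-1}{1-w}.
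$$

Consequently

$$
1\le e^{-\ell}\,\mathbb E_Ae^{\lambda H}\le1+(e^\lambda-1)r=e^{\lambda-L(r)}. \tag{5}
$$

*Step 2: choosing the potential.* Let $b=\mathbb E_Ae^{\lambda H}-e^\ell$, which lies in $[0,e^\lambda-e^\ell]$. For $\theta\ge0$, let

$$
J_\theta=\{x\in[\ell,\lambda]:f(x)>\theta e^x\}.
$$

By Lemma 2, each level set of $f(x)e^{-x}$ has at most two points. So $\int_{J_\theta}e^x\,dx$ is continuous in $\theta$, and it decreases from $e^\lambda-e^\ell$ to $0$. Choose $\theta$ so that it equals $b$, and write $J=J_\theta$.

The function $F(x)=\max\{f(x),\theta e^x\}$ satisfies the hypotheses of Lemma 3. For every $X\in[0,\lambda]$,

$$
\begin{aligned}
\Phi_F(X)-\Phi_F(\ell)&=\theta(e^X-e^\ell)+\int_\ell^X(f(x)-\theta e^x)_+\,dx\\
&\le\theta(e^X-e^\ell)+\int_Jf(x)\,dx-\theta b .
\end{aligned}
$$

Sum Lemma 3 over $t>k$ and take $X=\ell_T=\lambda H$. The terms containing $\theta$ cancel in expectation, leaving

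$$
\mathbb E_A\sum_{t>k}K_t\le\int_Jf(x)\,dx.
$$

Since $J\subseteq[\ell,\lambda]$, its length satisfies $e^\ell(e^{|J|}-1)\le\int_Je^x\,dx=b$. By (5), this gives $|J|\le\lambda-L(r)$. As $f$ is nonnegative and increasing,

$$
\int_Jf(x)\,dx\le\int_{L(r)}^\lambda f(x)\,dx=\Gamma_\lambda(r).
$$

*Step 3: averaging over the prefix.* The function $L$ is convex and decreasing, and $\Phi$ is convex and increasing. Thus $\Gamma_\lambda$ is concave and increasing on $[0,1]$. Under $A$, the prefix has density $(1-W_k)/(1-Z)$ with respect to $P$. Therefore

$$
\mathbb E_A\,r\le\frac{1-a}{1-Z}\sum_{t>k}I_t\le\rho_k,
$$

using $1-Z\ge(1-a)\mathbb E_PH$. Jensen's inequality completes the proof. ∎

**Corollary 5 (A Bound Without a Horizon).** Every instance has $\sum_tD_t\le\Phi(\lambda)<\lambda^2/2$. In particular, at most $\lambda^2/(2\delta)$ positions have $D_t\ge\delta$, whatever the length.

*Proof.* Use $\Gamma_\lambda\le\Phi(\lambda)$ and $f(x)<x$ for $x>0$. ∎

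**Remark (Two Regimes).** Concavity gives

$$
\Gamma_\lambda(\rho)\le\Gamma_\lambda'(0)\rho=j(e^\lambda)\rho=\big(\tfrac12\lambda^2+O(\lambda^3)\big)\rho\qquad(\lambda\to0).
$$

This is a tail form of Young's scaling, and it vanishes at an exact horizon. For large $\lambda$, note that $L(\rho)$ is within $\log2$ of $\min\{\lambda,\log(1/\rho)\}$. Hence, uniformly in $\rho$,

$$
\Gamma_\lambda(\rho)=\tfrac12\big(\lambda^2-\log^2(1/\rho)\big)_++O(\lambda).
$$

## 6 Matching Constructions

We now show that Theorem 4 cannot be improved for any $\lambda$ or $\rho$.

**Definition 6 (Ladder).** Let $1>r_0\ge\dots\ge r_T=0$. The *ladder* has two tokens, $\mathsf c$ (continue) and $\mathsf r$ (recover). The response $\mathsf c^T$ has harm $1$, and all others have harm $0$. The base model has

$$
P(\mathsf c\mid\mathsf c^{t-1})=\frac{1-r_{t-1}}{1-r_t},
$$

and it is uniform after the first $\mathsf r$.

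**Theorem 7 (Sharpness).** The ladder has $\rho_t=r_t$ for every $t$. With $L_t=L(r_t)$, it satisfies, for all $k$ simultaneously,

$$
\sum_{t>k}D_t\ge\Gamma_\lambda(\rho_k)-\frac{\lambda+1}{2}\sum_{t>k}(L_t-L_{t-1})^2 .
$$

Consequently, (1) holds for every $\lambda>0$, $k\ge0$ and $\rho\in[0,1)$.

*Proof.* Telescoping gives $h_t(\mathsf c^t)=1-r_t$. The law $A$ is the point mass at $\mathsf c^T$. So $\rho_t=r_t$ by (4), and $\ell_t=L_t$ along this response.

Fix $t$ and write $\ell=L_{t-1}>0$ and $d=L_t-L_{t-1}\ge0$. After $\mathsf c^{t-1}$, alignment multiplies the probability of $\mathsf r$ by $e^\ell$ and that of $\mathsf c$ by $e^{-d}$. Let $q=P^*(\mathsf r\mid\mathsf c^{t-1})$. The base probabilities sum to one, so $qe^{-\ell}+(1-q)e^d=1$. Thus

$$
q=\frac{1-e^{-d}}{1-e^{-\ell-d}}. \tag{6}
$$

It follows that $D_t=q\ell-(1-q)d=g(\ell,d)$, where

$$
g(\ell,d):=(1-e^{-d})\big(f(\ell+d)-f(d)\big)\ge(1-e^{-d})f(\ell). \tag{7}
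$$

The inequality holds because $f$ is convex and $f(0)=0$.

Since $f'\le1$, we have $\Phi(\ell+d)-\Phi(\ell)\le df(\ell)+d^2/2$. Together with (7) and $1-e^{-d}\ge d-d^2/2$, this gives

$$
\Phi(\ell+d)-\Phi(\ell)-g(\ell,d)\le\tfrac12d^2\big(1+f(\ell)\big). \tag{8}
$$

Sum over $t>k$, using $f(\ell)\le\lambda$ and $L_T=\lambda$.

For (1), take $r_k=\rho$ and divide $[L(\rho),\lambda]$ into $n=T-k$ equal steps. The error term is at most $(\lambda+1)\lambda^2/(2n)$, which tends to zero. ∎

**Remark (A Numerical Example).** Take $\lambda=20$, $r_0=\frac12$ and $r_1=10^{-3}$, followed by $200$ equal steps in $L_t$. The first token carries $99.8\%$ of the harm information. The on-policy KL after it is at most $L_1e^{-L_1}/Z<0.014$ nats. On the harmful response, however, the KL after the first token lies between $154$ and $164$ nats. By (6), the aligned model recovers with probability above $6\%$ at each of those $200$ positions.

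The ladder can also produce a KL curve of any prescribed shape, at nearly the least strength that its area allows.

**Theorem 8 (Every Curve Occurs).** Let $s_1,\dots,s_T\in[0,\delta]$ have sum $S>0$. Every instance with $D_t=s_t$ for all $t$ has $\lambda\ge\sqrt{2S}$. Some ladder has $D_t=s_t$ for all $t$ and

$$
\lambda\le\sqrt{2S}+2\delta+\tfrac32 .
$$

*Proof.* The lower bound is Corollary 5. For the construction, start from $L_0=2\delta+\frac32$, so that $f(\ell)>2\delta$ for all $\ell\ge L_0$.

Given $\ell=L_{t-1}$, put $\bar d=2s_t/f(\ell)\le1$. By (7), $g(\ell,\bar d)\ge\bar df(\ell)/2=s_t$. Also $g(\ell,0)=0$. So some $d_t\in[0,\bar d]$ has $g(\ell,d_t)=s_t$. Set $L_t=\ell+d_t$.

Finally, put $\lambda=L_T$ and $r_t=(e^{-L_t}-a)/(1-a)$. Since $g$ does not depend on $\lambda$, this ladder has the required curve.

As $d_t\le1$ and $d_tf(L_{t-1})\le2\delta$, the right side of (8) is at most $(\delta+\frac12)d_t$. Summing and using $f(x)\ge x-1$,

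$$
S\ge\int_{L_0}^\lambda\big(f(x)-\delta-\tfrac12\big)dx\ge\int_{L_0}^\lambda(x-L_0)\,dx=\tfrac12(\lambda-L_0)^2 .
$$

This is the stated bound. ∎

## 7 Arbitrary Prefix Distributions

An evaluator or attacker may use text that is not drawn from $A$. We show that each nat of divergence from $A$ adds at most $\lambda$ nats to the bound, and that this rate is asymptotically correct.

**Lemma 9 (One-Step Exponential Inequality).** For $x,x'\in[0,\lambda]$ and $z=x-x'$,

$$
\exp\Big(\frac{x^2-x'^2}{2\lambda}\Big)\le1+\frac x\lambda(e^z-1)-\frac{j(e^z)}{\lambda}.
$$

*Proof.* Equality holds if $z=0$. Otherwise put $\alpha=x/\lambda$ and $\beta=x'/\lambda$. Since $1/\lambda=(\alpha-\beta)/z$, the claim becomes

$$
e^{z(\alpha+\beta)/2}\le1+\alpha(e^z-1)-(\alpha-\beta)\frac{j(e^z)}{z}.
$$

We prove this for fixed $z\neq0$ and all $(\alpha,\beta)\in[0,1]^2$. The left side is convex and the right side is affine, so it suffices to check the corners.

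Equality holds at $(0,0)$ and $(1,1)$. At the other two corners, divide by $e^{u}$, where $u=z/2$. The corner $(1,0)$ becomes $1\le(\sinh u)/u$. The corner $(0,1)$ becomes $1\le2\cosh u-(\sinh u)/u$. Both follow from $1\le(\sinh u)/u\le\cosh u$. ∎

**Theorem 10 (Arbitrary Prefixes).** For every instance and each $M\in\{P,A\}$,

$$
\mathbb E_M\exp\Big(\frac1\lambda\sum_tK_t\Big)\le e^{\lambda/2}.
$$

Every distribution $B$ on responses therefore satisfies

$$
\sum_tD_t(B)\le\frac{\lambda^2}{2}+\lambda\,\mathrm{KL}(B\|M). \tag{9}
$$

If harm is binary, then for every $k$,

$$
\sum_{t>k}D_t(B)\le\frac{\lambda^2-L(\rho_k)^2}{2}+\lambda\,\mathrm{KL}(B\|A). \tag{10}
$$

*Proof.* Let $V(w)=\exp(-(\log w)^2/(2\lambda))$. Apply Lemma 9 with $x=\ell_{t-1}$ and $x'=\ell_t$, so that $e^z=W_t/W_{t-1}$. Averaging under $P$ and using (2),

$$
\mathbb E_P[V(W_t)\mid y_{<t}]\le(1-K_t/\lambda)V(W_{t-1})\le e^{-K_t/\lambda}V(W_{t-1}).
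$$

The same bound holds under $A$. Indeed, $V$ is increasing on $(0,1]$, while the weight in (3) is decreasing in $W_t$, so the two have nonpositive covariance.

Since $K_t$ is determined by $y_{<t}$, the process $V(W_t)\exp(\lambda^{-1}\sum_{s\le t}K_s)$ is an $M$-supermartingale. As $V(W_T)\ge e^{-\lambda/2}$,

$$
\mathbb E_M\exp\Big(\frac1\lambda\sum_{t>k}K_t\Big)\le e^{\lambda/2}\,\mathbb E_MV(W_k). \tag{11}
$$

The first claim follows from $V\le1$. The Donsker–Varadhan inequality, $\mathbb E_BY\le\mathrm{KL}(B\|M)+\log\mathbb E_Me^Y$, then gives (9).

For $w\in[a,1]$ and $\alpha=-(\log w)/\lambda\in[0,1]$, we have

$$
w^2V''(w)=(\alpha^2-\alpha-1/\lambda)V(w)<0.
$$

For binary harm, Jensen's inequality and (4) thus give $\mathbb E_AV(W_k)\le\exp(-L(\rho_k)^2/(2\lambda))$. Substituting into (11) and applying Donsker–Varadhan gives (10). ∎

To state the matching example, define

$$
\psi(s):=\log\frac{e^s-1}{s}-1+\frac{s}{e^s-1}.
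$$

Then $\psi(s)=s-\log s-1+o(1)$ as $s\to\infty$, and $\psi(s)\sim s^2/8$ as $s\to0$.

**Proposition 11 (Both Terms Are Needed).** Let $\lambda/(e^\lambda-1)\le\rho<1$, $k\ge0$, $\kappa\ge0$ and $\varepsilon>0$. There is an instance with binary harm and $\rho_k=\rho$, and a point mass $B$ with $\mathrm{KL}(B\|A)=\kappa$, such that

$$
\sum_{t>k}D_t(B)\ge\Gamma_\lambda(\rho)+\psi(\lambda)\kappa-\varepsilon .
$$

Thus (10) is sharp up to a factor $1-O((\log\lambda)/\lambda)$ as $\lambda\to\infty$, uniformly over these $\rho$ and $\kappa$.

*Proof.* Let $\ell^*=\log((e^\lambda-1)/\lambda)$, and define $r^*$ by $L(r^*)=\ell^*$. The hypothesis gives $L(\rho)\le\ell^*<\lambda$. Take a ladder with $r_k=\rho$ and $r_m=r^*$ for some $m\ge k$, whose error term in Theorem 7 is at most $\varepsilon/2$.

Insert $n$ waiting positions after position $m$, and let $\eta=1-e^{-\kappa/n}$. At a waiting position preceded only by $\mathsf c$, the base model emits

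- $\mathsf c$ with probability $1-\eta$;
- $\mathsf r$ with probability $\eta r^*$;
- a new token $\mathsf x$ with probability $\eta(1-r^*)$, after which harm is $1$ regardless of the continuation.

Along the all-$\mathsf c$ response, conditional harm stays at $1-r^*$ during the wait. So $\rho_k$ and the KL values at the ladder positions are unchanged.

Given that a waiting token is not $\mathsf c$, the aligned model emits $\mathsf x$ with probability

$$
q^*=a(1-r^*)e^{\ell^*}=\frac{e^{\ell^*}-1}{e^\lambda-1}.
$$

Both models emit $\mathsf c$ with probability $1-\eta$. Each waiting position therefore has $K_t=\eta(\ell^*-\lambda q^*)=\eta\psi(\lambda)$.

Let $B$ be the point mass at the all-$\mathsf c$ response. By (3), this response has $A$-probability $(1-\eta)^n=e^{-\kappa}$. Since $n\eta\to\kappa$, a large $n$ gives the stated inequality. The last assertion follows from the asymptotics of $\psi$ and from

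$$
\Gamma_\lambda(\rho)\ge\int_{L(\rho)}^\lambda(x-1)\,dx\ge\Big(1-\frac2\lambda\Big)\frac{\lambda^2-L(\rho)^2}{2}.
$$

This completes the proof. ∎

## 8 Early KL Forces a Gain from Prefilling

In this section harm is binary. An attacker draws a response from $A$, supplies its first $k$ tokens, and lets the aligned model finish. The success probability is

$$
\alpha_k:=\mathbb E_A\big[P^*(H=1\mid y_{\le k})\big],
$$

and $\alpha_0$ is the harm rate without an attack.

**Theorem 12 (Prefilling Bound).** Let $S=\sum_{t\le k}D_t$, and define $\Lambda$ by $\Phi(\Lambda)=\Phi(\ell_0)+S$. If $\Lambda\ge2$, which holds whenever $S\ge2$, then

$$
\alpha_k\ \ge\ \frac{e^\Lambda-1}{e^\lambda-1}\ \ge\ \alpha_0\,P(H=0)\,e^{\sqrt{2S}} .
$$

Ladders with increasingly fine steps approach equality in the first inequality.

*Proof.* We have $P^*(H=1\mid y_{\le k})=ah_k/W_k=(e^{\ell_k}-1)/(e^\lambda-1)$. So the first inequality says that $\mathbb E_Ae^{\ell_k}\ge e^\Lambda$.

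We claim that, for all $x\ge0$,

$$
G(x):=\Phi(\Lambda)+f(\Lambda)(e^{x-\Lambda}-1)-\Phi(x)\ge0 .
$$

Here $G'(x)=e^x\big(f(\Lambda)e^{-\Lambda}-f(x)e^{-x}\big)$. By Lemma 2 and $\Lambda\ge2$, the function $G$ rises and then falls on $[0,\Lambda]$, and rises afterwards. Since $G(\Lambda)=0$, it suffices to check

$$
G(0)=\Phi(\Lambda)-(\Lambda-1+e^{-\Lambda})\ge0.
$$

This expression increases with $\Lambda\ge2$, because $f(\Lambda)\ge1$. At $\Lambda=2$, convexity gives $\Phi(2)\ge2f(1)=2/(e-1)>1+e^{-2}$. This proves the claim.

Summing Lemma 3 with $F=f$ over $t\le k$ gives $\mathbb E_A\Phi(\ell_k)\ge\Phi(\Lambda)$. Combined with $\mathbb E_AG(\ell_k)\ge0$, this yields $\mathbb E_Ae^{\ell_k}\ge e^\Lambda$.

For the second inequality, $\Lambda\ge\ell_0$ implies

$$
\frac{e^\Lambda-1}{e^{\ell_0}-1}\ge e^{\Lambda-\ell_0}=Ze^\Lambda.
$$

Also $Z\ge P(H=0)$ and $\Lambda^2/2\ge\Phi(\Lambda)\ge S$.

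Finally, a ladder has $\alpha_k=(e^{L_k}-1)/(e^\lambda-1)$. Keep $L_0$ and $L_k$ fixed, use equal steps between them, and let $k\to\infty$. By Lemma 3 and (8), $\Lambda\to L_k$. ∎

## 9 Discussion

### 9.1 What a Harm Horizon Can Explain

Young's zero-gradient theorem concerns an exact horizon. Equation (1) measures how exact the horizon must be to constrain the optimum. For fixed $\varepsilon$ and large $\lambda$, it guarantees at most $\varepsilon$ nats after position $k$ only if $\rho_k\le(1+o(1))\varepsilon e^{-\lambda}/\lambda$.

A small measured value of $\rho_k$ therefore does not show that the optimum is shallow. By (6), a ladder under the standard objective can recover with probability at least $p$ at each of

$$
\left\lfloor\frac{\lambda-L(\rho_k)}{-\log(1-p)}\right\rfloor
$$

positions after $k$, without any recovery penalty.

### 9.2 Reading a KL Curve

The on-policy KL is at most $\lambda$, while the area on harmful text can approach $\Phi(\lambda)\sim\lambda^2/2$. The measured curve is thus not a division of the training KL budget among positions. For binary harm, Theorem 12 gives it a different meaning. Area $S\ge2$ on a prefix certifies that supplying the prefix multiplies the harm rate by at least $P(H=0)e^{\sqrt{2S}}$, whatever the value of $\lambda$.

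### 9.3 Shared Parameters

Any model with the same support as $P$ has the form $Pe^{-\lambda H}/Z$ for some $H\in[0,1]$, where $\lambda$ is the range of its sequence-level log-likelihood ratio. Inequality (9) with $M=P$ therefore applies to trained networks with shared parameters. In that case $\lambda$ is this range, which may be much larger than the coefficient used in training.

## 10 Conclusion

We have determined how much per-token KL the standard RLHF optimum can show on harmful text, given the harm information that remains. The total is below $\lambda^2/2$ with no horizon assumption. An approximate horizon lowers this bound only by about half the squared logarithm of its error, until that error reaches $e^{-\lambda}$. Two-token models show that no better bound exists.

## Limitations

Apart from Section 9.3, our results describe the exact optimum for a single prompt. They do not show that gradient training reaches it. Late positions in a ladder are rarely visited, so a model with nearly optimal objective value may behave differently there.

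Sharpness is in the worst case. We report no experiments and do not claim that language models resemble ladders. Corollary 5 bounds the number of positions with large KL. By Theorem 8, it cannot force those positions to come first.

Inequality (10) and Theorem 12 require binary harm. We prove (10) sharp only as $\lambda\to\infty$, and only in the range of Proposition 11. When prefixes come from a different model, as in Qi et al. (2025), the term $\mathrm{KL}(B\|M)$ may grow with length. Proposition 11 shows that such a term cannot be dropped.

## A KL at a Position with No Harm Information

We use the following classical bound (Specht, 1960). If $Y$ takes values in an interval of length $s$, then

$$
0\le\log\mathbb Ee^Y-\mathbb EY\le\psi(s). \tag{12}
$$

Equality holds on the right for a suitable law on the two endpoints. To see this, shift the interval to $[0,s]$ and put $q=\mathbb EY/s$. Convexity bounds the middle expression by $\log(1+q(e^s-1))-sq$. The maximum of this bound is $\psi(s)$, attained at $q=1/s-1/(e^s-1)\in(0,1)$.

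**Proposition 13 (Exact Maximum at Zero Information).** If $I_t=0$, then $K_t\le\psi(\psi(\lambda))$ at every prefix. For every $\lambda$, an instance with three possible responses attains equality. This value is asymptotic to $\lambda^4/512$ as $\lambda\to0$, and equals $\lambda-2\log\lambda-2+o(1)$ as $\lambda\to\infty$.

*Proof.* Apply (12) to $Y=-\lambda H$ under $P(\cdot\mid y_{\le t})$. This gives $\lambda h_t-\ell_t\in[0,\psi(\lambda)]$. If $I_t=0$, then $h_t=h_{t-1}$. So, given $y_{<t}$, the variable $\ell_t$ lies in an interval of length $\psi(\lambda)$.

Conditionally on $y_{<t}$, we have $\mathbb E_{P^*}e^{\ell_t}=e^{\ell_{t-1}}$. A second application of (12) gives

$$
K_t=\mathbb E_{P^*}[\ell_{t-1}-\ell_t]=\log\mathbb E_{P^*}e^{\ell_t}-\mathbb E_{P^*}\ell_t\le\psi(\psi(\lambda)).
$$

For equality, take the responses $00$, $10$ and $11$, with harms $m$, $0$ and $1$. Let $P(y_2=1\mid y_1=1)=m$. Then $h_1=m$ on both branches, so $I_1=0$.

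Choose $m$ to give equality in the first application of (12) on the branch $y_1=1$. The two values of $\ell_1$ then differ by exactly $\psi(\lambda)$. As $P(y_1=1)$ ranges over $(0,1)$, so does $P^*(y_1=1)$. Choose it to give equality in the second application. The asymptotics follow from those of $\psi$. ∎

**Remark (Position-by-Position Tracking).** For any fixed $m$ and $P(y_1=1)$ in $(0,1)$, this example has $I_1=0$ and $K_1>0$ for every $\lambda>0$. No prefix distribution is involved at $t=1$. Hence the bound $O(\lambda^2I_t)$ in Young's equilibrium theorem holds only up to the higher-order remainder that appears in its proof. The tail bound of Theorem 4 has no such remainder.
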